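# Tail Optimality of Nudge Scheduling when Overtaking Is Limited

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nudge and Boost scheduling shorten the response time tail of First-Come-First-Served (FCFS) in the light-tailed M/G/1 queue by letting short jobs pass long ones. We ask how much of this gain survives if no job may pass more than $K$ others or be passed more than $L$ times. We optimize over all stationary, non-preemptive, work conserving schedulers that know job types and arrival times. The asymptotic tail improvement ratio (ATIR) over FCFS never exceeds $L/(L+1)^{1+1/L}$, even with known job sizes, and this bound is sharp for every $K\ge1$. For two job types we give an optimal scheduler and its ATIR explicitly, at every load and for all $K$ and $L$. For arbitrary types, including known sizes, we determine the optimal ATIR in heavy traffic, uniformly in $K$ and $L$, provided that the logarithm of the job size has a finite fourth moment. This optimum is approached by a Nudge algorithm that uses no arrival times.

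## 1. Introduction

A scheduler decides in which order waiting jobs are served. FCFS is the only order in which nobody is overtaken, which is one reason why people regard it as fair (Larson 1987). A system that departs from FCFS can still offer a guarantee that is easy to state and verify: *at most $L$ later arrivals will be served before you.* This paper studies what such a guarantee costs when the aim is to avoid long response times.

In an M/G/1 queue with class-I (light-tailed) job sizes, the FCFS response time satisfies
$$P[R_{FCFS}>t]\sim c_{FCFS}\,e^{-\theta t}.$$
The decay rate $\theta$ cannot be improved, but Grosof et al. (2021) showed that the *prefactor* $c_{FCFS}$ can. Their Nudge algorithm involves each job in at most one swap. Van Houdt (2022) considered two job types and let a type-1 job pass up to $K$ type-2 jobs, each of which is passed at most once.

Charlet and Van Houdt (2024) introduced Nudge$^{12}(K,L)$, in which a type-2 job may be passed $L$ times. They found it hard to optimize and turned to Nudge\*$(M)$, in which a type-1 job passes the waiting type-2 jobs among the last $M$ arrivals. They proved that Nudge\*$(M_{opt})$ is optimal in a family of algorithms that only use the order of the recent arrival types. They also identified the best $M$ when one of the two limits is added to Nudge\*$(M)$.

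Other work places no prescribed limit on overtaking. Yu and Scully (2024) proved that $\gamma$-Boost, which serves jobs by boosted arrival time, minimizes the prefactor when sizes are known. Harlev et al. (2025) obtained a tail optimal Gittins policy for unknown sizes. Charlet and Van Houdt (2026) extended Nudge\*$(M)$ to more types by boosting arrival counters. Under $\gamma$-Boost a large job can be passed any number of times, and $M_{opt}$ tends to infinity as the load tends to one.

Here we treat $K$ and $L$ as constraints and ask for the best scheduler of any form that respects them. Such constraints are known in runway scheduling as constrained position shifting (Dear 1976, Balakrishnan and Chandran 2010). We are not aware of an earlier lower bound on the prefactor that accounts for them and applies to general schedulers.

Our results concern non-preemptive, work conserving schedulers. They are stated in terms of $ATIR=1-c_A/c_{FCFS}$, where $c_A$ is the prefactor of scheduler $A$.

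1. If no job is passed more than $L$ times, then $ATIR\le L/(L+1)^{1+1/L}$, and this is sharp. For $L=1$, which covers the first two Nudge algorithms, the bound is 25%. A limit on $K$ alone gives no universal bound below one.
2. For two job types and any load, Nudge$^{12}(K,L)$ combined with the time window of $\gamma$-Boost is optimal among all schedulers that respect the limits. We give its ATIR explicitly.
3. For arbitrary types and $E[(\log X)^4]<\infty$, where $X$ is the job size, the optimal ATIR equals $1-e^{-H(\theta K,\theta L)}+o(1)$ in heavy traffic, uniformly in $K$ and $L$. The function $H$ is the value of a concave problem that we solve. Its solution shows that the limits can change the shape of the best boost function as well as its range.

Section 2 introduces the model and the algorithms. Sections 3, 4 and 5 contain the three results. Section 6 discusses the choice of limits and job types, and Section 7 concludes. Two proofs are given in the E-companion.

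## 2. Model and Algorithms

Jobs arrive according to a Poisson process with rate $\lambda<1$. Job $j$ has arrival time $A_j$, type $I_j$ and size $X_j>0$. The pairs $(I_j,X_j)$ are i.i.d. copies of $(I,X)$, independent of the arrival times, and $E[X]=1$. The set of types is arbitrary, so $I=X$ models known sizes.

We assume that $X$ is class-I, meaning that $s(\eta)=E[e^{\eta X}]$ is finite for some $\eta>0$ and tends to infinity at the right end of its domain. The decay rate is the positive solution of $\lambda(s(\theta)-1)=\theta$. We write
$$s=s(\theta)=1+\theta/\lambda,\qquad s_i=E[e^{\theta X}\mid I=i].$$

A *scheduler* is non-preemptive and work conserving. Its choices may depend on arrival times, types, the sizes of jobs already served and independent randomization. We assume that the input and the response times form a jointly stationary sequence.

Job $j$ *passes* job $i$ if it arrives later and is served earlier. For $K,L\in\{0,1,\ldots,\infty\}$, a *$(K,L)$-scheduler* lets each job pass at most $K$ jobs and be passed by at most $L$ jobs. We set
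$$c_A=\limsup_{t\to\infty}e^{\theta t}P[R_A>t],$$
and let $ATIR_{opt}(K,L)$ be the supremum of $1-c_A/c_{FCFS}$ over all $(K,L)$-schedulers.

Our algorithms give each job a *key* and always serve the front of the waiting line. An arriving job joins the back. It then repeatedly moves ahead of the waiting job directly in front of it, as long as

- that job has a strictly larger key,
- that job has been passed fewer than $L$ times, and
- the arriving job has passed fewer than $K$ jobs.

We use two kinds of keys.

1. **Nudge$^{t}(K,L,b)$**, for two types. Job $j$ has key $A_j$ if it is type-1 and $A_j+b$ if it is type-2. Without limits this is a Boost policy.
2. **Nudge$^{c}(K,L,\sigma)$**, for a bounded function $\sigma$ of the type. Job $j$ has key $j+\sigma(I_j)/\theta$. Without limits this is, up to ties, a CounterBoost policy.

Three standard facts are used throughout. First, the stationary workload $Z$ satisfies $P[Z>t]\le e^{-\theta t}$ for all real $t$, and $e^{\theta t}P[Z>t]\to c_Z>0$ (Asmussen 2003, Chapter XIII). If $(Y,T)$ is independent of $Z$, $T$ is finite and $E[e^{\theta Y}]<\infty$, dominated convergence gives
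$$e^{\theta t}P[Z+Y>t]\to c_ZE[e^{\theta Y}],\qquad e^{\theta t}P[Z+Y>t,\ Z\le T]\to0. \tag{1}$$
In particular $c_{FCFS}=c_Zs$. The workload found by job $j$ is denoted by $Z_j$.

Second, $\limsup_{\eta\uparrow\theta}(1-\eta/\theta)E[e^{\eta R_A}]\le c_A$, and the same expression for $Z$ converges to $c_Z$. As in Yu and Scully (2024), we use this in the form
$$E[e^{\eta R_A}]\ge E[e^{\eta Z}]\,V(\eta)\ \text{ for all }\eta\in(0,\theta)\quad\Longrightarrow\quad c_A\ge c_Z\liminf_{\eta\uparrow\theta}V(\eta). \tag{2}$$

Third, the mean of a stationary nonnegative or integrable quantity attached to the jobs equals the mean of its average over the busy period of job $0$. An inequality or identity between sums over each busy period therefore carries over to means.

## 3. A Universal Bound on the Asymptotic Tail Improvement Ratio

In this section we bound the ATIR in terms of $L$ alone. The proof compares sample paths, so it holds whatever the scheduler knows about the sizes. It uses the method of collective marks (Runnenburg 1965).

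**Theorem 1.** *For $1\le L<\infty$ and any $K$,*
$$ATIR_{opt}(K,L)\le\frac{1-s^{-L}}{s}\le\frac{L}{(L+1)^{1+1/L}}.$$

*Proof.* Fix $\eta\in(0,\theta)$ and a busy period with jobs $1,\ldots,N$ that ends at time $T$. Put $w_j=e^{-\eta A_j}$ for all $j\ge1$. Mark each job $j\le N$ independently with probability $1-e^{-\eta X_j}$. Let $\mathcal T$ be the set of jobs in the busy period after which no marked job is served. A job that completes at time $C_j$ belongs to $\mathcal T$ with probability $e^{-\eta(T-C_j)}$. Hence
$$\sum_{j=1}^Ne^{\eta R_j}=e^{\eta T}\,E_{\text{marks}}\Big[\sum_{j\in\mathcal T}w_j\Big].$$

If no job is marked, $\mathcal T$ does not depend on the scheduler. Otherwise let $k$ be the marked job that arrives last. Under FCFS, $\mathcal T=\{k,\ldots,N\}$.

Under a $(K,L)$-scheduler, let $J\le k$ be the marked job that is served last. Then $J\in\mathcal T$ and $w_J\ge w_k$. Every job in $\{k+1,\ldots,N\}\setminus\mathcal T$ passes $J$, so there are at most $L$ of them. The sum over $\mathcal T$ is therefore at least its FCFS value minus $w_{k+1}+\cdots+w_{k+L}$.

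The probability that $k$ is the last marked arrival is $e^{-\eta T}e^{\eta(A_k+Z_k)}(e^{\eta X_k}-1)$. Thus
$$\sum_{j=1}^N e^{\eta R_j}\ge\sum_{k=1}^N e^{\eta Z_k}\Big(e^{\eta X_k}-(e^{\eta X_k}-1)\sum_{i=1}^Le^{-\eta(A_{k+i}-A_k)}\Big).$$
Taking means, (2) applies with $V(\eta)=s(\eta)-(s(\eta)-1)\sum_{i=1}^L(\lambda/(\lambda+\eta))^i$. This yields $c_A\ge c_Z(s-1+s^{-L})$, which is the first inequality. The second follows by maximizing $z-z^{L+1}$ over $z\in[0,1]$. ∎

For $L=1,2,5$ and $10$ the bound is approximately $0.25$, $0.38$, $0.58$ and $0.72$. Corollary 1 below shows that it is sharp.

## 4. Optimality of Nudge$^{t}(K,L,b)$ with Two Job Types

We proceed in three steps. Lemma 1 bounds the prefactor of any $(K,L)$-scheduler by the value of a finite sequencing problem. It holds for arbitrary types and is used again in Section 5. Lemma 2 computes the prefactor of Nudge$^{t}(K,L,b)$, and Theorem 2 shows that the two match.

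Consider $n$ consecutive jobs $1,\ldots,n$ and put $t_j=A_j-A_1$. Let $\Pi_n$ be the set of orders of these jobs in which the position $\pi(j)$ of job $j$ satisfies
$$j-K\le\pi(j)\le j+L.$$
The relative order in which a $(K,L)$-scheduler serves them belongs to $\Pi_n$. Define
$$\omega_j=E\big[\min(e^{-\theta t_j},\,1-e^{-\theta X_j})\,e^{\theta X_j}\ \big|\ I_j,t_j\big],\qquad
V_n=\frac1nE\Big[\min_{\pi\in\Pi_n}\sum_{j=1}^n\omega_j\prod_{k:\pi(k)<\pi(j)}s_{I_k}\Big].$$

**Lemma 1.** *Every $(K,L)$-scheduler satisfies $c_A\ge c_ZV_n$ for all $n$.*

The proof uses the interchange argument behind $\gamma$-Boost (Yu and Scully 2024; Pinedo 2016, Theorem 3.1.6). Sorting all jobs by their priority index would discard the limits. We instead lower the weights so that sorting can separate blocks of jobs while leaving the order within each block intact.

*Proof.* Fix $\eta\in(0,\theta)$. Partition the jobs into blocks of $n$ consecutive arrivals, with an independent uniform offset. Let $j^\circ$ be the first arrival in the block of $j$, and set
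$$y_j=1-e^{-\eta X_j},\qquad w_j=\min(e^{-\eta A_j},\,y_je^{-\eta A_{j^\circ}}).$$
Then $e^{\eta R_j}\ge w_je^{\eta C_j}$, where $C_j$ is the completion time. Moreover $e^{-\eta A_j}\le w_j/y_j\le e^{-\eta A_{j^\circ}}$. Hence $w_i/y_i\ge w_j/y_j$ whenever $i$ lies in an earlier block than $j$.

Suppose that such a job $j$ starts at time $T$ and is directly followed by $i$. Exchanging them lowers $\sum_kw_ke^{\eta C_k}$ by
$$e^{\eta(T+X_i+X_j)}(w_iy_j-w_jy_i)\ge0.$$
After finitely many exchanges in each busy period, the blocks are served one after the other, each in its original internal order. No job in the block of $j$ then starts before $A_{j^\circ}+Z_{j^\circ}$. Taking means gives
$$E[e^{\eta R_A}]\ge\frac1nE\Big[e^{\eta Z_1}\sum_{j=1}^n\min(e^{-\eta t_j},y_j)\,e^{\eta X_j}\prod_{k:\pi(k)<\pi(j)}e^{\eta X_k}\Big],$$
where $\pi\in\Pi_n$ is the order chosen by the scheduler.

Now condition on everything except $X_1,\ldots,X_n$. This fixes $Z_1$. The job in position $m$ is then determined by the sizes of the jobs in positions $1,\ldots,m-1$. Write $s_i(\eta)$, $\omega_j(\eta)$ and $V_n(\eta)$ for the earlier quantities with $\theta$ replaced by $\eta$, and let $\tilde P$ have density $\prod_je^{\eta X_j}/s_{I_j}(\eta)$. Restricted to the first $m-1$ sizes that are revealed, this density is the product of the corresponding $m-1$ factors. The conditional mean of the above sum therefore equals
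$$\tilde E\Big[\sum_j\omega_j(\eta)\prod_{k:\pi(k)<\pi(j)}s_{I_k}(\eta)\Big],$$
which is at least the minimum over $\Pi_n$. Thus $E[e^{\eta R_A}]\ge E[e^{\eta Z}]V_n(\eta)$. Fatou's lemma and (2) complete the proof. ∎

In the remainder of this section there are two types, labeled such that $s_1\le s_2$, and $p=P[I=1]\in(0,1)$. From here on, let
$$y_i=1-1/s_i\quad(i=1,2),\qquad b=\frac1\theta\log\frac{y_2}{y_1},$$
so that $b$ is the difference between the two boosts of $\gamma$-Boost.

Consider a type-2 job $i$ and a later type-1 job $j$, with $u$ type-1 and $v$ type-2 arrivals in between. We call the pair *eligible* if $u<L$ and $v<K$. Let $D_k$ be Erlang with $k$ phases of rate $\lambda$, and define for $x\in[0,1]$
$$G(x)=p(1-p)s_1s_2\sum_{u=0}^{L-1}\sum_{v=0}^{K-1}\binom{u+v}{u}(ps_1)^u(1-p)^v\,E\big[(y_2e^{-\theta D_{u+v+1}}-xy_1)^+\big].$$
As $E[e^{-\theta D_k}]=s^{-k}$ and $ps_1+1-p<s$, the function $G$ is finite and continuous, also for infinite limits.

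**Lemma 2.** *Under Nudge$^{t}(K,L,b)$ we have $\lim_{t\to\infty}e^{\theta t}P[R>t]=c_Z(s-G(1))$.*

*Proof.* The only passes are by type-1 jobs over type-2 jobs. We claim that $j$ passes $i$ if and only if the pair is eligible, $D=A_j-A_i<b$, and $i$ is waiting at time $A_j$.

If $j$ passes $i$, then the $u$ intermediate type-1 jobs pass $i$ as well, and $j$ passes the $v$ intermediate type-2 jobs. So the conditions are necessary. Conversely, if they hold, the intermediate type-1 jobs have passed $i$ by induction. Exactly the $v$ intermediate type-2 jobs are then behind $i$. These jobs and $i$ have larger keys than $j$ and have been passed at most $u<L$ times. As $v<K$, job $j$ passes all of them.

We now turn the schedule of a busy period into FCFS by exchanging adjacent jobs, undoing each pass once. When $i$ and $j$ are adjacent, they are preceded by the jobs older than $i$ and by the intermediate type-1 jobs. Let $Y$ be the total size of the latter and put $U=Z_i+Y$. Undoing the pass changes the number of response times above $t$ by
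$$1(U-D+X_i+X_j>t)-1(U-D+X_j>t)-1(U+X_i+X_j>t)+1(U+X_i>t). \tag{3}$$
Hence $P[R_{FCFS}>t]-P[R>t]$ is the mean of the sum of (3) over the jobs $j$ that pass a tagged job $i$.

Condition on everything except $Z_i$. If $Z_i\ge b$, job $i$ waits throughout $[A_i,A_i+b)$. If $Z_i<b$, then (3) vanishes for large $t$. Each eligible pair with $D<b$ therefore contributes, after multiplication by $e^{\theta t}$, the limit
$$c_Ze^{\theta Y}\big(e^{-\theta D}e^{\theta X_j}(e^{\theta X_i}-1)-e^{\theta X_i}(e^{\theta X_j}-1)\big).$$
The sum of the scaled contributions is dominated by $4Ne^{\theta B}$, where $N$ and $B$ are the number and total size of the arrivals in $[A_i,A_i+b)$. This bound is integrable.

Averaging the limit over the sizes gives $c_Zs_1^{u+1}s_2(y_2e^{-\theta D}-y_1)$, which is positive exactly when $D<b$. Summing over the eligible pairs and taking the mean gives $c_ZG(1)$. ∎

**Theorem 2.** *With two job types, Nudge$^{t}(K,L,b)$ minimizes the prefactor among all $(K,L)$-schedulers, for every load and all $K,L\le\infty$. Further,*
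$$ATIR_{opt}(K,L)=G(1)/s.$$

*Proof.* By Lemmas 1 and 2 it suffices to show that $\liminf_nV_n\ge s-G(1)$. Let
$$h(t)=\min_{i=1,2}\frac1{s_i}E\big[\min\big(1,e^{\theta t}(1-e^{-\theta X})\big)e^{\theta X}\ \big|\ I=i\big],\qquad w_j=e^{-\theta t_j}h(t_j).$$
Then $h(t)\uparrow1$ as $t\to\infty$, the weights $w_j$ are nonincreasing in $j$, and $\omega_j\ge w_js_{I_j}$. The sum in the definition of $V_n$ is thus at least
$$\Psi(\pi)=\sum_jw_j\prod_{k:\pi(k)\le\pi(j)}s_{I_k}.$$

Suppose that $i<j$ have the same type and $\pi(j)<\pi(i)$. Both positions lie in $[j-K,i+L]$, so exchanging the two jobs keeps the order in $\Pi_n$. The exchange gives the larger weight the smaller product, so it does not increase $\Psi$. We may therefore assume that each type is served in arrival order.

If a type-1 job $j$ now passes a type-2 job $i$, then $\pi(i)\ge i+u+1$ and $\pi(j)\le j-v-1$. So the pair is eligible.

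Restore the arrival order by adjacent exchanges. Undoing a pass by a type-2 job does not increase $\Psi$, because the older job has the larger weight and $y_1\le y_2$. Undoing a pass of a type-2 job $i$ by a type-1 job $j$ increases $\Psi$ by
$$\Gamma_{ij}=\Big(\prod_{k<i}s_{I_k}\Big)s_1^{u+1}s_2\,(w_jy_2-w_iy_1).$$
Consequently
$$\Psi(\pi)\ge\Psi(\text{FCFS})-\sum_{(i,j)\text{ eligible}}\Gamma_{ij}^+.$$

Let $\tilde t_i$ be Erlang with $i-1$ phases of rate $\lambda+\theta$. For bounded $\varphi$,
$$E\Big[e^{-\theta t_i}\varphi(t_i)\prod_{k<i}s_{I_k}\Big]=E[\varphi(\tilde t_i)].$$
Using $w_j\le e^{-\theta t_j}$ in $\Gamma_{ij}^+$ and extending the sum to all $j>i$, we obtain
$$V_n\ge\frac1n\sum_{i=1}^nE\big[s\,h(\tilde t_i)-G(h(\tilde t_i))\big].$$
The right-hand side tends to $s-G(1)$ by bounded convergence. ∎

The optimal window $b$ does not depend on the limits. For $K=L=\infty$, the theorem states that two-type $\gamma$-Boost is optimal among all schedulers in our sense. Yu and Scully (2024, Appendix C) proved its optimality among Boost policies.

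**Corollary 1.** *Let $K\ge1$. The supremum of $ATIR_{opt}(K,L)$ over all systems equals $L/(L+1)^{1+1/L}$ for $1\le L<\infty$, and equals $1$ for $L=\infty$.*

*Proof.* Fix $s>1$. For $1<s_1<s<s_2$, choose $p$ such that $ps_1+(1-p)s_2=s$. Put $\theta=p\log s_1+(1-p)\log s_2$ and $\lambda=\theta/(s-1)<1$, and give type $i$ the deterministic size $(\log s_i)/\theta$. The law of $\theta D_k$ depends only on $s$ and $k$.

Let $s_1\downarrow1$ and $s_2\to\infty$. Then $p\to1$, $(1-p)s_2\to s-1$, $y_1\to0$ and $y_2\to1$. For finite $L$, the sum of the terms of $G(1)/s$ with $v=0$ tends to
$$\frac{s-1}{s}\sum_{u=0}^{L-1}s^{-u-1}=\frac{1-s^{-L}}s.$$
Taking $s=(L+1)^{1/L}$ matches Theorem 1. The case $L=\infty$ follows by monotonicity in $L$. ∎

## 5. Heavy Traffic Regime

The systems in Corollary 1 have a vanishing load. In this section we allow arbitrary types, fix the law of $(I,X)$ and let $\lambda$ tend to one. Since $1/\lambda=(s-1)/\theta$, we have $\theta\sim2(1-\lambda)/E[X^2]$.

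Let $\xi=E[X\mid I]$ be the expected size of a job given its type. For $\kappa,\ell\in[0,\infty]$, call a bounded function $\sigma$ of the type *feasible* if $E[\sigma]=0$ and $-\kappa\le\sigma\le\ell$. Define
$$\Phi(\sigma)=E[\xi\sigma]-\log E[e^\sigma],\qquad H(\kappa,\ell)=\sup_{\sigma\text{ feasible}}\Phi(\sigma).$$
One can think of $\sigma/\theta$ as the net number of positions that a job loses. As $\Phi$ is concave and $\Phi(0)=0$, we have $\Phi(r\sigma)\ge r\Phi(\sigma)$ for $r\in[0,1]$. We also use Gibbs' inequality: if $a\ge0$ and $E[a]=1$, then
$$\log E[e^U]\ge E[aU]-E[a\log a], \tag{4}$$
with equality if and only if $a$ is proportional to $e^U$.

**Lemma 3.** *The function $H$ is nondecreasing and continuous on $[0,\infty]^2$, and it vanishes if $\kappa=0$ or $\ell=0$. For $0<\kappa,\ell<\infty$ there is a unique maximizer $\sigma^*$. There are thresholds $x_-<x_+$ such that*
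$$\sigma^*=\log a-E[\log a],\qquad a=1+\hat\xi-E[\hat\xi]>0,\qquad\hat\xi=\min(\max(\xi,x_-),x_+),$$
*and*
$$H(\kappa,\ell)=E[a\log a]+\kappa E[(x_--\xi)^+]+\ell E[(\xi-x_+)^+]. \tag{5}$$

The proof uses the first-order conditions and is given in Section EC.1. The next lemma is the main step. It shows that no scheduler can do appreciably better than shifting each job by an amount that depends only on its type.

**Lemma 4.** *Assume $E[(\log X)^4]<\infty$. There is a constant $C$, depending only on the law of $(I,X)$, such that for $\lambda$ close to one, all $K,L\le\infty$ and every $(K,L)$-scheduler,*
$$\log(c_A/c_{FCFS})\ge-H(\theta K,\theta L)-C\theta^{1/3}\log^2(1/\theta).$$

*Proof.* If $K=0$ or $L=0$ the scheduler is FCFS, so let $K,L\ge1$. We apply Lemma 1 with $n=\lceil\theta^{-4/3}\rceil$. Replacing $K$ and $L$ by $\min(K,n)$ and $\min(L,n)$ leaves $\Pi_n$ unchanged and does not increase $H$. So we may assume that both are finite.

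Take $a$ and $x_\pm$ from Lemma 3 with $(\kappa,\ell)=(\theta K,\theta L)$. Let $g^+=(\xi-x_+)^+$, $g^-=(x_--\xi)^+$ and $\bar g^\pm=g^\pm-E[g^\pm]$. Since clipping is monotone and 1-Lipschitz,
$$a=\xi-\bar g^++\bar g^-,\qquad0<a\le1+\xi,\qquad\operatorname{Var}(g^\pm)\le\operatorname{Var}(\xi). \tag{6}$$
These bounds make all constants below independent of $K$ and $L$. A subscript $j$ denotes the value for job $j$.

*Step 1: linearization.* Let $\pi$ attain the minimum in $V_n$, and set
$$q_j=\sum_{k:\pi(k)\le\pi(j)}\xi_k,\qquad f_j=\sum_{k\le j}\xi_k,\qquad z_j=-\log(1-e^{-\theta X_j}).$$
Put $e_j=E[(z_j-\theta t_j)^+\mid I_j,t_j]$. Jensen's inequality gives $s_{I_k}\ge e^{\theta\xi_k}$ and $\omega_j\ge e^{\theta\xi_j-\theta t_j-e_j}$. The term of job $j$ in $V_n$ is thus at least $e^{\theta(q_j-t_j)-e_j}$. Applying (4) to a uniformly chosen job yields
$$\log V_n\ge-E[a\log a]+\frac\theta nE\sum_ja_j(q_j-f_j)+\frac\theta nE\sum_ja_j(f_j-t_j)-\frac1nE\sum_ja_je_j. \tag{7}$$

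*Step 2: the term that depends on the order.* Let $S=f_n$, and let $d_m$ be the sum of $\xi_k$ over the jobs in the first $m$ positions. Put $d_m=0$ for $m\le0$ and $d_m=S$ for $m\ge n$. Then
$$d_{j-K}\le q_j\le d_{j+L},\qquad\sum_jq_j=\sum_jd_j.$$
Each increment of $d$ occurs in at most $L$ of the differences $d_{j+L}-d_j$. Hence $\sum_j(d_{j+L}-d_j)\le LS$, and likewise $\sum_j(d_j-d_{j-K})\le KS$.

Let $\Delta^\pm=\max_{m\le n}|\sum_{j=m}^n\bar g_j^\pm|$. Summation by parts gives $|\sum_j\bar g_j^\pm r_j|\le S\Delta^\pm$ for every nondecreasing sequence $(r_j)$ in $[0,S]$, even if it depends on the types. Since $g^+\ge0$,
$$\sum_j\bar g_j^+q_j\le\sum_j\bar g_j^+d_{j+L}+E[g^+]\sum_j(d_{j+L}-d_j)\le S\Delta^++LS\,E[g^+].$$
In the same way,
$$\sum_j\bar g_j^-q_j\ge-S\Delta^--KS\,E[g^-],\qquad\Big|\sum_j\bar g_j^\pm f_j\Big|\le S\Delta^\pm.$$

The sum $\sum_j\xi_jq_j=(S^2+\sum_j\xi_j^2)/2$ does not depend on the order, so it equals $\sum_j\xi_jf_j$. By the first identity in (6),
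$$\sum_ja_j(q_j-f_j)\ge-S\big(KE[g^-]+LE[g^+]+2\Delta^++2\Delta^-\big).$$
We have $E[S]=n$ and $\|S\|_2=O(n)$, while Doob's inequality gives $\|\Delta^\pm\|_2=O(\sqrt n)$. By (5), the first two terms of (7) therefore sum to at least $-H(\theta K,\theta L)-O(\theta\sqrt n)$.

*Step 3: the remaining terms.* As $1/\lambda-1=O(\theta)$, we have $\|f_j-t_j\|_2=O(\sqrt n+\theta n)$. The third term of (7) is thus $O(\theta\sqrt n+\theta^2n)$.

For the last term, note that $t_1=0$ and that the other $t_j$ are Poisson points, independent of the types and sizes. Also $z_1\le\log(2/\theta)+|\log X_1|$ for $\theta\le1$. By Cauchy–Schwarz and the moment assumption,
$$E\sum_ja_je_j\le E\Big[a_1\Big(z_1+\frac{\lambda z_1^2}{2\theta}\Big)\Big]=O\big(\theta^{-1}\log^2(1/\theta)\big).$$

With our choice of $n$, all error terms are $O(\theta^{1/3}\log^2(1/\theta))$. Finally, $c_A/c_{FCFS}\ge V_n/s$ and $\log s=O(\theta)$. ∎

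**Lemma 5.** *Let $\sigma$ be feasible for some $0<\kappa',\ell'<\infty$. Let $K$ and $L$ vary with $\lambda$ such that $\liminf\theta K>\kappa'$ and $\liminf\theta L>\ell'$ as $\lambda\uparrow1$. Then $A=$ Nudge$^{c}(K,L,\sigma)$ satisfies*
$$\limsup_{\lambda\uparrow1}c_A/c_{FCFS}\le e^{-\Phi(\sigma)}.$$

The proof, in Section EC.2, shows that the limits are rarely reached near a tagged job and then applies the law of large numbers. We now state the main result of this section. Its moment condition holds, for instance, for all phase-type job sizes.

**Theorem 3.** *Fix the law of $(I,X)$, with $X$ class-I and $E[(\log X)^4]<\infty$. Then*
$$\lim_{\lambda\uparrow1}\ \sup_{0\le K,L\le\infty}\Big|ATIR_{opt}(K,L)-\big(1-e^{-H(\theta K,\theta L)}\big)\Big|=0.$$
*If $\theta K\to\kappa$ and $\theta L\to\ell$ with $0<\kappa,\ell<\infty$, then for every $r\in(0,1)$ the ATIR of Nudge$^{c}(K,L,r\sigma^*)$ has lower limit at least $1-e^{-rH(\kappa,\ell)}$.*

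*Proof.* The set $[0,\infty]^2$ is compact and $H$ is continuous on it. It therefore suffices to prove that $ATIR_{opt}(K,L)\to1-e^{-H(\kappa,\ell)}$ along every sequence with $\lambda\uparrow1$ and $(\theta K,\theta L)\to(\kappa,\ell)\in[0,\infty]^2$.

Lemma 4 gives the upper bound. If $\kappa=0$ or $\ell=0$, FCFS gives the lower bound. Otherwise let $\sigma$ be feasible for $(\kappa,\ell)$ and let $r\in(0,1)$. Lemma 5 applies to $r\sigma$ and gives an ATIR with lower limit at least
$$1-e^{-\Phi(r\sigma)}\ge1-e^{-r\Phi(\sigma)}.$$
Taking the supremum over $\sigma$ and $r$ proves the first claim, and taking $\sigma=\sigma^*$ proves the second. ∎

## 6. Selecting the Limits and the Job Types

Under the assumptions of Theorem 3, we draw four conclusions about the heavy traffic limit.

1. **Both limits must grow with the load.** If $K$ or $L$ is $o(1/(1-\lambda))$, the optimal ATIR tends to zero, however large the other limit is.

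2. **When the limits cost nothing.** Inequality (4) and truncation of $\log\xi$ give $H(\infty,\infty)=E[\xi\log\xi]$. For two types this yields the heavy traffic ATIR of Nudge\*$(M_{opt})$ found by Charlet and Van Houdt (2024). By the equality case of (4), finite positive $\kappa$ and $\ell$ retain the full gain if and only if
$$-\kappa\le\log\xi-E[\log\xi]\le\ell\quad\text{almost surely}.$$
For two types with means $m_1<m_2$, they showed that $\theta M_{opt}\to\log(m_2/m_1)$. The smallest limits that lose nothing are thus $K\sim(1-p)M_{opt}$ and $L\sim pM_{opt}$.

3. **With tight limits, two types suffice to first order.** Suppose that $\xi$ has a continuous distribution. Let $\sigma^\circ$ equal $-\kappa$ below the $\ell/(\kappa+\ell)$-quantile of $\xi$ and $\ell$ above it. This function maximizes $E[\xi\sigma]$ over the feasible set. Every feasible $\sigma$ has $0\le\log E[e^\sigma]\le(\kappa+\ell)^2/8$, by Jensen's inequality and Hoeffding's lemma. Hence
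$$E[\xi\sigma^\circ]-(\kappa+\ell)^2/8\le\Phi(\sigma^\circ)\le H(\kappa,\ell)\le E[\xi\sigma^\circ].$$
As $\kappa,\ell\to0$ at a fixed ratio, it is therefore optimal to first order to label the smallest fraction $L/(K+L)$ of the jobs as type-1. For $K=L$ this is a split at the median.

4. **A limit on $L$ puts a surcharge on every job.** Let $K=\infty$, and pick $x>0$ with $\nu=E[(\xi-x)^+]>0$. Put
$$a=\min(\xi,x)+\nu,\qquad\ell=\log(x+\nu)-E[\log a].$$
By (4), every $\sigma$ that is feasible for $(\infty,\ell)$ satisfies
$$\Phi(\sigma)\le E[a\log a]+E[(\xi-x)^+\sigma]\le E[a\log a]+\ell\nu,$$
and $\sigma=\log a-E[\log a]$ attains this bound. Without limits, the boost is proportional to $-\log\xi$ and is unbounded for tiny jobs. With the limit it is proportional to $-\log(\min(\xi,x)+\nu)$. The surcharge $\nu$ reflects that even a job of negligible size uses up one of the $L$ passes of each job it overtakes.

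As an example of the last case, take known exponential sizes, so that $\theta=1-\lambda$ and $\nu=e^{-x}$. Evaluating the formulas gives:

| $x$ | $(1-\lambda)L$ | limiting optimal ATIR |
|---|---|---|
| $1$ | $0.39$ | $0.19$ |
| $2$ | $1.03$ | $0.30$ |
| $\infty$ | $\infty$ | $0.34$ |

A limit close to the mean queue length thus retains almost 90% of the unconstrained gain.

## 7. Conclusions and future work

We studied the response time tail of non-preemptive, work conserving M/G/1 schedulers with class-I job sizes under hard limits on overtaking. The number of times that a job may be passed imposes a sharp universal bound on the ATIR, whereas the number of jobs that it may pass does not. With two types, adding the limits to $\gamma$-Boost is optimal at every load. With arbitrary types and a mild moment condition, Nudge algorithms that use no arrival times approach the optimum in heavy traffic.

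For three or more types at a fixed load, Theorem 1 and Lemma 1 give bounds, but we have not identified an optimal scheduler. Other open directions are the exact rate of convergence in Theorem 3 and limits that depend on the job type.

## E-companion

### EC.1. Proof of Lemma 3

*The maximizer.* Let $0<\kappa,\ell<\infty$. The feasible set is closed, bounded and convex in $L^2$, and $\Phi$ is concave and continuous on it. A maximizer $\sigma^*$ exists by weak compactness. It is unique because $\log E[e^\sigma]$ is strictly convex on functions with mean zero.

Put $a=e^{\sigma^*}/E[e^{\sigma^*}]$, so that $\sigma^*=\log a-E[\log a]$. Optimality gives
$$E[(\xi-a)(\sigma-\sigma^*)]\le0\quad\text{for all feasible }\sigma.$$
Both $\{\sigma^*<\ell\}$ and $\{\sigma^*>-\kappa\}$ have positive probability. The essential supremum of $\xi-a$ on the first event is at most its essential infimum on the second. Otherwise we could raise $\sigma^*$ slightly on part of the first event and lower it on part of the second, keeping the mean zero and violating the last display. Hence there is a constant $\mu$ such that $\sigma^*=\ell$ on $\{\xi-a>\mu\}$ and $\sigma^*=-\kappa$ on $\{\xi-a<\mu\}$.

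It follows that $a$ equals $\xi-\mu$ clipped to $[\alpha,\beta]$, where $\alpha=e^{-\kappa}/E[e^{\sigma^*}]$ and $\beta=e^\ell/E[e^{\sigma^*}]$. With $x_-=\alpha+\mu$ and $x_+=\beta+\mu$ we get $a=\hat\xi-\mu$, and $E[a]=1$ gives $\mu=E[\hat\xi]-1$. Since $E[\sigma^*]=0$,
$$\Phi(\sigma^*)=E[a\log a]+E[(\xi-\hat\xi)\sigma^*].$$
This is (5), as $\sigma^*=\ell$ on $\{\xi>x_+\}$ and $\sigma^*=-\kappa$ on $\{\xi<x_-\}$.

*Continuity.* Monotonicity is clear, and only $\sigma=0$ is feasible if $\kappa=0$ or $\ell=0$.

Let $(\kappa_n,\ell_n)\to(\kappa,\ell)\in(0,\infty]^2$ and $r\in(0,1)$. If $\sigma$ is feasible for $(\kappa,\ell)$, then $r\sigma$ is feasible for $(\kappa_n,\ell_n)$ for large $n$. Conversely, for large $n$, $r\sigma$ is feasible for $(\kappa,\ell)$ whenever $\sigma$ is feasible for $(\kappa_n,\ell_n)$. Together with $\Phi(r\sigma)\ge r\Phi(\sigma)$, this gives continuity at $(\kappa,\ell)$.

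For feasible $\sigma$ we have $\log E[e^\sigma]\ge0$, so $H(\kappa,\ell)\le\ell$. This gives continuity where $\ell=0$.

Finally, let $x>1$ and $\delta=E[\xi;\xi>x]\le1$. Then $E[\xi\sigma;\xi\le x]\le xE[\sigma^+]\le x\kappa$. If $\delta>0$, apply (4) with the density $\xi1(\xi>x)/\delta$ to bound $E[\xi\sigma;\xi>x]$. With the convention $0\log0=0$, we obtain in all cases
$$H(\kappa,\ell)\le x\kappa+E[\xi\log\xi;\xi>x]-\delta\log\delta.$$
Letting $\kappa\to0$ and then $x\to\infty$ gives continuity where $\kappa=0$. ∎

### EC.2. Proof of Lemma 5

Write $\sigma_j=\sigma(I_j)$. Call $(i,j)$ an *inversion* if $i<j$ and $j$ has a strictly smaller key than $i$, that is, $0<\theta(j-i)<\sigma_i-\sigma_j$. Every pass is an inversion, and every inversion has $j-i<m$, where $m=\lceil(\kappa'+\ell')/\theta\rceil$.

*The limits are rarely reached.* Let $N_i^+$ and $N_j^-$ count the inversions of the form $(i,\cdot)$ and $(\cdot,j)$. Given $\sigma_i$, the variable $N_i^+$ is a sum of at most $m$ independent indicators. Its mean is at most
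$$\sum_{d\ge1}P[\theta d<\ell'-\sigma]\le E[\ell'-\sigma]/\theta=\ell'/\theta.$$
Similarly, the conditional mean of $N_j^-$ is at most $\kappa'/\theta$. Define
$$\mathcal G=\{N_i^+\le L\text{ for }-2m\le i\le m\}\cap\{N_j^-\le K\text{ for }-m\le j\le m\}.$$
This event depends only on the types of jobs $-2m,\ldots,2m$. By Hoeffding's inequality, each of its $O(1/\theta)$ conditions fails with probability at most $e^{-c/\theta}$ for some $c>0$ and small $\theta$. Hence $P[\mathcal G]\to1$. On $\mathcal G$, no job in $[-m,m]$ is stopped by a limit while the job in front of it has a larger key.

*Inversions near job $0$ are passes.* Let $\mathcal B=\{Z_{-2m}>A_m-A_{-2m}\}$. On $\mathcal B$, some job older than $-2m$ is unfinished at time $A_m$. No job $j\ge-m$ can pass it, so none of these jobs has started by then.

We claim that on $\mathcal G\cap\mathcal B$ every inversion $(i,j)$ with $-m\le i<j\le m$ is a pass. If not, fix $i$ and take the smallest $j$ for which this fails. On arrival, $j$ stops directly behind a job $k$ whose key is at most that of $j$, and thus smaller than that of $i$. So $k\ne i$, and $k$ is behind $i$ in the line. Job $i$ cannot have passed a job with a smaller key, so $i<k<j$. Then $(i,k)$ is an inversion that is not a pass, which contradicts the choice of $j$.

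*The prefactor.* Let $W^+$ be the total size of the jobs $j$ for which $(0,j)$ is an inversion. Let $W^-$ be the total size of the jobs $i$ for which $(i,0)$ is an inversion. Set
$$Y=\sum_{j=-2m}^{0}X_j-(A_0-A_{-2m})+W^+-1_{\mathcal G}W^-,\qquad B=\sum_{j=-2m}^mX_j\ge Y.$$
These variables and $A_m-A_{-2m}$ are jointly independent of $Z_{-2m}$.

The response time of job $0$ equals $Z_0+X_0$, plus the work that passes it, minus the work that it passes. Therefore $R_0\le Z_{-2m}+Y$ on $\mathcal B$, and $R_0\le Z_{-2m}+B$ always. Applying the two limits in (1) on $\mathcal B$ and its complement gives
$$c_A\le c_ZE[e^{\theta Y}].$$

Now let $\lambda\uparrow1$. As $m=O(1/\theta)$, the quantity $\theta\big(\sum_{j=-2m}^0X_j-(A_0-A_{-2m})\big)$ tends to zero in $L^2$. Given $\sigma_0=x$, the variables $\theta W^+$ and $\theta W^-$ have variance $O(\theta)$. Their means are $E[\xi(x-\sigma)^+]+O(\theta)$ and $E[\xi(\sigma-x)^+]+O(\theta)$, uniformly in $x$. Since $E[\xi]=1$ and $P[\mathcal G]\to1$,
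$$\theta Y-(\sigma_0-E[\xi\sigma])\to0\quad\text{in probability}.$$
Moreover $E[e^{2\theta Y}]\le s(2\theta)^{3m+1}$ remains bounded. By uniform integrability,
$$E[e^{\theta Y}]\to E[e^\sigma]\,e^{-E[\xi\sigma]}=e^{-\Phi(\sigma)}.$$
The lemma follows because $c_Z/c_{FCFS}=1/s\to1$. ∎
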